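# Any long-run error curve is possible for semi-independent resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-independent resampling equips a particle filter of size $N$ with a number $k$ of redrawn particles, and its one-step variance is known to be nonincreasing in $k$. We study how far this ordering extends in time, for filters that propose from the prior and resample at every step. We construct one hidden Markov model, with countably many states and an almost flat likelihood, in which the choice of a bounded test function makes the limiting error any prescribed $[0,1]$-valued function of $(N,k)$, $N\ge4$. For instance, the classical filter can have mean square error $O(1/N)$ uniformly in time while that of every filter with $k\ge1$ tends to $1$. For finitely many filters, any limiting errors can be approximated in a finite model with positive transitions. In a fixed strongly mixing model, the ordering survives up to $O(N^{-3/2})$.

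## I. Introduction and background

Consider a hidden Markov model with transitions $f_t(x_t|x_{t-1})$, likelihoods $g_t(y_t|x_t)$ and a known initial state. Let $P_t$ be the law of $x_t$ given $y_{1:t}$, and let $\Theta_t=P_t(\varphi)$ be a moment of interest. A particle filter [1] replaces $P_t$ by the empirical law $\widehat P_t$ of a cloud $x_t^1,\dots,x_t^N$. Throughout the paper the importance density is $f_t$, resampling occurs at every step, and $\widehat\Theta_t=\widehat P_t(\varphi)$ is computed after resampling. For fixed observations we write
$$\mathrm{MSE}_t=\mathrm E(\widehat\Theta_t-\Theta_t)^2 .$$

### A. The semi-independent SIR algorithms

The schemes of Lamberti, Petetin, Desbouvries and Septier [2] build $N$ *supports* $\tilde x^{i,:}$ at each step. Slot $j$ of each support holds a draw from $f_t(\cdot|x_{t-1}^j)$. Particle $x_t^i$ is selected from support $i$ with probabilities proportional to the likelihoods.

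The first support consists of independent draws. In semi-independent resampling (SR), support $i\ge2$ is obtained from support $i-1$ by redrawing $k$ uniformly chosen slots. In the non-sequential variant (NSSR), it is obtained in the same way from support $1$. Both cost $N+(N-1)k$ draws. Both reduce to classical sampling importance resampling (SIR) for $k=0$, and to independent resampling [3] for $k=N$.

We call *filter* a choice $A$ of $N$, $k$ and a variant, the two variants being identified when $k\in\{0,N\}$. The set of all filters with $N\ge4$ is denoted by $\mathcal A$.

### B. Known comparisons

Given the previous cloud, the mean of $\widehat\Theta_t$ is the same for all these schemes. Its variance is nonincreasing in $k$, and is no larger for SR than for NSSR [2, Props. 1 and 2]. This criterion is motivated in [2] by its effect on later iterations, but the inequalities concern a single step.

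For the usual resampling schemes, one-step comparisons and comparisons of asymptotic variances can be found in [4], [5]. The classical filter converges uniformly in time under strong mixing [6], and in time average under ergodicity, continuity and tightness conditions [7]. We know of no theorem on how the long-run error depends on $k$.

### C. Scope of the paper

One might hope that some form of the ordering persists, perhaps up to a constant factor, or when the weights never degenerate. We show that in general none does.

The mechanism comes from population genetics. Gillespie [8] observed that, at equal mean, a finite population favours the type whose offspring number has the smaller variance; see [9] for subdivided populations. In a particle filter this creates a small bias. We show that this bias can take a different value for every filter in $\mathcal A$, and we build a model that measures it. The last step uses an idea of Cover [10]: a mean lying in a known countable set can be identified with finitely many mistakes.

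Section II gives the construction, a finite version, and a positive result under strong mixing. Section III gives two small examples. Proofs of the propositions are in the Appendix.

## II. Long-run errors

### A. A model which recognizes the filter

We use *label models*, whose state is $x_t=(z_t,u_t)$. The label $z_t$ is a Markov chain. The $u_t$ are independent of it and i.i.d. uniform on a group, which is either $\mathbb Z/2\mathbb Z$ or the circle. We observe $y_t=u_t+\zeta_t$, where the noise $\zeta_t$ has density $W_{z_t}$ with respect to the uniform law. Test functions depend on the label only.

Such models have two useful properties.

- The observations are independent of the labels, so $\Theta_t=\mathrm E\varphi(z_t)$.
- Whatever $y_t$, a new draw with label $z$ has weight $W_z(U)$, where $U$ is a fresh uniform variable. This weight has mean one, and the law of the cloud of labels does not depend on the observations.

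Take the group $\mathbb Z/2\mathbb Z$ and $a\in(0,\frac12]$. The label consists of the current time and of all bits drawn so far. The chain runs through stages $m=1,2,\dots$, and stage $m$ is made of $m$ consecutive *tosses*.

> **One toss of stage $m$** ($m^2+2$ time steps)
>
> 1. *Draw* (one step). Append a fair bit to the label; $W\equiv1$.
> 2. *Tilt* (one step). If that bit is $1$, $W$ takes the values $1+a$ and $1-a$. Otherwise $W\equiv1$.
> 3. *Wait* ($m^2$ steps). $W\equiv1$.

This defines a homogeneous model $\mathcal M_a$ with countably many states and binary observations. The ratio of two weights never exceeds $(1+a)/(1-a)$.

### B. Long-run error vs. number of redrawings

**Proposition 1.** *For all $a\in(0,\frac12]$ outside a countable set, $\mathcal M_a$ has the following property. For every function $r:\mathcal A\to[0,1]$ and every $\varepsilon>0$, there is a test function $\varphi$ with values in $[0,1]$ such that, for every observation sequence:*

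*(a) $\Theta_t\to0$.*

*(b) For every $A\in\mathcal A$, almost surely $\widehat\Theta_t^A=r(A)$ for all large $t$. In particular $\mathrm{MSE}_t^A\to r(A)^2$.*

*(c) If $r(A)=0$, then $\sup_t\mathrm{MSE}_t^A\le\varepsilon/N$.*

So there is no general constraint linking the limiting errors of these filters, whether they are compared at equal $N$, at equal $k$ or at equal cost.

Take for instance $r=0$ when $k=0$ and $r=1$ otherwise. The classical filter then estimates $\Theta_t$ at the Monte Carlo rate, uniformly in time. Redrawing even one particle per support drives the error to its largest possible value, for every $N\ge4$. More generally, the set of $k$ for which SR estimates $\Theta_t$ consistently, uniformly in time, can be any set of nonnegative integers.

The idea is that the wait makes all particles agree on the last bit. For the signal each toss is fair, whereas for the cloud it has a success probability $c_A<\frac12$ which identifies $A$. The test function reads $c_A$ from the stored bits and returns $r(A)$.

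### C. A finite version

The chain of $\mathcal M_a$ is transient. For finitely many filters, such as all those with $N=100$, this can be avoided.

**Proposition 2.** *Let $a$ be as in Proposition 1, let $\mathcal A_0\subset\mathcal A$ be finite, and let $r:\mathcal A_0\to[0,1]$ and $\varepsilon>0$. There is a homogeneous label model with finitely many states, positive transition probabilities and $1-a\le W\le1+a$, and a test function with values in $[0,1]$, such that for every observation sequence*
$$\Big|\lim_{t\to\infty}\mathrm{MSE}_t^A-r(A)^2\Big|\le\varepsilon\qquad\text{for all }A\in\mathcal A_0 .$$

### D. What remains of the ordering

Let $\rho=1-k/N$, and let $\rho_{ii'}$ be the probability that supports $i\ne i'$ share the draw in a given slot. For SR, $\rho_{ii'}=\rho^{|i-i'|}$. For NSSR, $\rho_{ii'}=\rho$ if $1\in\{i,i'\}$, and $\rho_{ii'}=\rho^2$ otherwise. Set
$$\omega=\frac1{N^2}\sum_{i\ne i'}\rho_{ii'} .$$
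As $k$ goes from $0$ to $N$, $\omega$ decreases strictly from $1-1/N$ to $0$. It is no larger for SR than for NSSR.

**Proposition 3.** *Assume that the densities $f_t$, taken with respect to some probability measure, and the likelihoods $g_t(y_t|\cdot)$ lie in $[1/\kappa,\kappa]$. Let $|\varphi|\le1$. There are numbers $U_t,V_t\in[0,C]$, independent of the filter, such that for all $t$ and all filters*
$$\Big|\mathrm{MSE}_t-\frac{U_t+\omega V_t}{N}\Big|\le\frac{C}{N^{3/2}},$$
*where $C$ depends only on $\kappa$.*

So under strong mixing the ordering of [2] holds at all times, up to $O(N^{-3/2})$. The models of Proposition 2 satisfy this assumption for some $\kappa$. Hence the remainder cannot be dropped, and its constant cannot be controlled by bounds on the likelihood alone.

## III. Examples

### A. Failure at the second step

At $t=1$ the errors are ordered, by [2]. At $t=2$ the ordering can already fail by an arbitrary factor, for any $N\ge2$.

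Let $x_1$ be uniform on $\{\alpha,\beta\}$, with likelihoods $1$ and $\delta$. From $\alpha$ the state moves to $0$ with probability $1-\theta$ and to $1$ with probability $\theta$. From $\beta$ it moves to $2$. The likelihood of $x_2$ is $\delta^{x_2}$, and $\varphi$ is the indicator of $1$. Let $\delta\to0$. Then $\Theta_2\to0$, and each selection picks a most likely draw of its support.

For $k=0$ the first cloud is all $\alpha$ or all $\beta$. An error then requires $N$ draws equal to $1$, so the limiting $\mathrm{MSE}_2$ is at most $\theta^N$.

For $k\ge1$, only the last support contains an $\alpha$ with some probability $c>0$ independent of $\theta$. The cloud then contains exactly one $\alpha$, and $x_2^1=1$ with probability $\theta$. The limiting $\mathrm{MSE}_2$ is thus at least $c\theta/N^2$. The ratio of the two errors is unbounded as $\theta\to0$.

### B. A slowly switching sensor

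A long-run reversal also occurs in a much simpler model than $\mathcal M_a$. Consider a label model on the circle, where $u_t$ is a bearing and $z_t$ is one of finitely many sensor regimes. With probability $1-\eta$ the regime is kept. Otherwise it is redrawn from a positive law $\pi$. The exact posterior of the regime tends to $\pi$. Assume $1/\kappa\le W_z\le\kappa$, and let $v_z$ be the variance of $W_z(U)$.

**Proposition 4.** *In this model, for every filter, the limits*
$$\mu(z)=\lim_{\eta\to0}\lim_{t\to\infty}\Pr(\text{all particles are in regime }z)$$
*exist and sum to one. As $N\to\infty$, uniformly in $k$ and in the variant,*
$$\mu(z)=\frac{\pi(z)\Gamma(v_z)}{\sum_{z'}\pi(z')\Gamma(v_{z'})}\big(1+O(N^{-1/2})\big),\qquad \Gamma(v)=(1+\omega v)^{-2/\omega},$$
*where $\Gamma(v)=e^{-2v}$ if $\omega=0$.*

So in this limit classical resampling penalizes a regime with a sharp likelihood polynomially in $v$, and independent resampling penalizes it exponentially. Redrawing leaves the one-step bias unchanged, but removes part of the noise that competed with it.

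For SR with fixed $k\ge1$, $\omega$ tends to $2\int_0^1(1-x)e^{-kx}\,dx=2(k-1+e^{-k})/k^2$. Take two regimes with $v_0>v_1$ and $\pi(1)<\frac12$, and let $\varphi$ be the indicator of regime $1$. The limiting MSE is $\pi(1)^2+(1-2\pi(1))\mu(1)$. Since
$$\frac{\Gamma(v_1)}{\Gamma(v_0)}=\exp\int_{v_1}^{v_0}\frac{2\,dv}{1+\omega v},$$
its large-$N$ limit is strictly increasing in $k$.

The table evaluates these limits for a nominal regime with $v_0=10$ and a failure regime with $v_1=0$ and $\pi(1)=10^{-4}$.

| $k$ | 0 | 1 | 2 | 5 | 10 | $N$ |
|---|---|---|---|---|---|---|
| $\omega$ | 1 | 0.736 | 0.568 | 0.321 | 0.180 | 0 |
| $\mu(1)$ | 0.012 | 0.031 | 0.074 | 0.44 | 0.90 | 0.99998 |

## IV. Conclusion

In a fixed strongly mixing model, the one-step ordering of semi-independent resampling extends to all times at first order in $1/N$. Without such an assumption it places no constraint on long-run errors, even when the weights are almost equal: one countable model realizes every error curve over $\mathcal A$. A two-regime model shows that, for slow switching and large $N$, each additional redrawing can increase the error.

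## Appendix

We first record three identities, all conditional on the previous cloud. For a bounded function $h$, let $F^i$ be the weighted mean of $h$ over support $i$. The supports have a common law. Given the supports, the $h(x_t^i)$ are independent with means $F^i$. Thus, for any constant $c$,
$$\widehat P_t(h)-c=\frac1N\sum_i\big(h(x_t^i)-F^i\big)+\frac1N\sum_i(F^i-c),\tag{1}$$
where the two terms are orthogonal, and
$$\mathrm E(\widehat P_t(h)-c)^2=\frac1N\mathrm E(h(x_t^1)-c)^2+\frac1{N^2}\sum_{i\ne i'}\mathrm E\big[(F^i-c)(F^{i'}-c)\big].\tag{2}$$
Finally, if $L^i=\sum_j\xi_j(\tilde x^{i,j})$, conditioning on the redrawn slots gives
$$\mathrm{cov}(L^i,L^{i'})=\rho_{ii'}\,\mathrm{var}(L^1).\tag{3}$$

### A. Proof of Proposition 1

**Step 1: one toss.** Condition on everything before the toss, and follow the fraction of particles whose new bit is $1$. Let $p$ be its value after the draw. The law of $p$ depends neither on the past nor on $a$. It has mean $\frac12$ and, by (2) and (3), variance $(1+\omega)/(4N)$. Hence
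$$\frac{\mathrm E[p(1-p)]}{N}=\frac{\tau_A}4,\qquad\text{where }\tau_A=\frac{N-1-\omega}{N^2}>0 .$$

At the tilt, the weighted fraction in a support is $(p+D)/(1+D)$, where $D$ is $a/N$ times a sum of $Np$ independent fair signs. By symmetry of $D$, the expected fraction after the tilt is
$$c_A=\frac12-\mathrm E\,\frac{(1-p)D^2}{1-D^2}.$$
This is a rational function of $a$. Since $\mathrm E(D^2|p)=a^2p/N$ and $|D|\le a$,
$$c_A=\tfrac12-\tfrac14\tau_Aa^2+O(a^4),\qquad 0<\tfrac12-c_A\le\tfrac1N .\tag{4}$$

During the wait, slot $j$ carries the bit of parent $j$ in every support, and the selected slots are independent and uniform. The fraction $p'$ is then a martingale, and $\mathrm E[p'(1-p')]$ is multiplied by $1-1/N$ at each step. Unless all particles agree, $p'(1-p')\ge(N-1)/N^2$. So they disagree at the end of the toss with probability at most $Ne^{-m^2/N}$.

At the end of each toss, draw a Bernoulli variable $B$ whose parameter is the final fraction. Its conditional mean given everything before the toss is $c_A$, so these variables are i.i.d. Bernoulli$(c_A)$. When the particles agree, their common bit is $B$, and all their descendants keep it.

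**Step 2: the map $A\mapsto\tau_A$ is injective on $\mathcal A$.** We have
$$\frac{(N-1)^2}{N^3}\le\tau_A\le\frac{N-1}{N^2}.$$
Consider two filters of sizes $N\le N'$.

If $N'\ge N+2$, then $\tau_{A'}\le(N+1)/(N+2)^2<(N-1)^2/N^3$. Indeed, the last inequality is equivalent to $N(N-4)(N+1)+4>0$.

If $N'=N+1$, the reduced denominators of $\tau_A$ and $\tau_{A'}$ divide powers of $N$ and of $N+1$ respectively. A common value would be an integer, whereas both lie in $(0,1)$.

If $N'=N$, we must compare the values of $S=N^2\omega/2$, namely
$$S^{\rm SR}=\sum_{l=1}^{N-1}(N-l)\rho^l,\qquad S^{\rm NSSR}=(N-1)\rho+\binom{N-1}2\rho^2 .$$
Both increase strictly in $\rho$, and they agree at $\rho=0$ and at $\rho=1$. A tie must therefore involve an SR filter and an NSSR filter, each with $0<k<N$.

Let $d\ge2$ be the reduced denominator of $\rho$ for the SR filter. As $S^{\rm SR}$ is a monic integer polynomial of degree $N-1$ in $\rho$, its reduced denominator is $d^{N-1}$. That of $S^{\rm NSSR}$ divides $N^2$. So $d^{N-1}$ divides $N^2$. This is impossible for $N\ge7$, where $2^{N-1}>N^2$, and also for $N=5,6$. For $N=4$ it forces $\rho=\frac12$, so that $S^{\rm SR}=\frac{17}8$. But the possible values of $S^{\rm NSSR}$ are then $\frac{15}{16}$, $\frac94$ and $\frac{63}{16}$. There is thus no tie.

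By (4), $c_A-c_{A'}$ is a nonzero rational function of $a$ whenever $A\ne A'$. We fix $a$ outside the countable set of zeros of these functions.

**Step 3: the test function.** Let $\delta_m=m^{-1/4}$. Call $A$ *$m$-isolated* if $c_A$ is at distance more than $2\delta_m$ from $\frac12$ and from every other $c_{A'}$, $A'\in\mathcal A$. By (4), the $c_A$ accumulate only at $\frac12$. So each $A$ is $m$-isolated for all large $m$.

Set $\psi_m(b)=r(A)$ if $|b-c_A|\le\delta_m$ for an $m$-isolated $A$, which is then unique. Set $\psi_m(b)=0$ otherwise. Then $\psi_m$ vanishes within $\delta_m$ of $\frac12$. Within $\delta_m$ of any $c_A$, it equals $r(A)$ if $A$ is $m$-isolated, and $0$ if not.

Fix $m_0\ge5$, to be chosen below. If the last stage completed by a label is $m\ge m_0$, let $\varphi$ be $\psi_m$ applied to the average of the $m$ bits of that stage. Otherwise let $\varphi=0$, in which case there is no error. From now on $m\ge m_0$ is the last stage completed at time $t$.

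By Hoeffding's inequality, an average of $m$ i.i.d. bits deviates from its mean by more than $\delta_m$ with probability at most $2e^{-2\sqrt m}$. Therefore
$$\Theta_t\le2e^{-2\sqrt m},\tag{5}$$
which proves (a).

Suppose $m\ge N$. By Step 1, outside an event of probability at most
$$\gamma_m=2e^{-2\sqrt m}+m^2e^{-m},$$
all particles end stage $m$ with the same $m$ bits, and the average of these bits is within $\delta_m$ of $c_A$. If $A$ is $m$-isolated, the estimate then equals $r(A)$ until the next stage is completed. Since $\sum_m\gamma_m<\infty$, the Borel–Cantelli lemma gives (b).

**Step 4: the uniform bound.** Let $r(A)=0$. If $N\le m$, Step 3 gives $\Pr(\widehat\Theta_t\ne0)\le\gamma_m$, whether or not $A$ is $m$-isolated. Hence
$$\mathrm{MSE}_t\le2\gamma_m\le2m\gamma_m/N.\tag{6}$$

Now let $N>m$. Put $h_s(z)=\mathrm E(\varphi(z_t)|z_s=z)\in[0,1]$ and $M_s=\widehat P_s(h_s)$. Then $M_t=\widehat\Theta_t$, and $M_s=\Theta_t$ just before stage $m$ begins. Between these two times there are at most $3m^3$ steps, of which at most $2m+1\le2N$ are tilts.

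Condition on the cloud at time $s$. If the next step is not a tilt, the weights are equal and $\mathrm EM_{s+1}=M_s$. At a tilt the label moves deterministically. Writing $w_j$ for the weights of a support, slot $j$ is selected with probability $1/N$ times
$$\mathrm E\frac{w_j}{1+D}=1-\mathrm E(w_jD)+\mathrm E\frac{w_jD^2}{1+D}.$$
The last two expectations lie in $[0,3a^2/N]$, so $\mathrm EM_{s+1}\le(1+1/N)M_s$.

Next apply (1) with $h=h_{s+1}$ and $c=M_s$. The first term has second moment at most $\mathrm EM_{s+1}/N\le2M_s/N$. For the second term, write
$$F^1-M_s=\frac{N^{-1}\sum_jw_j\big(h(\tilde x^{1,j})-M_s\big)}{N^{-1}\sum_jw_j}.$$
The denominator is at least $\frac12$. The numerator is centred and has independent summands. Since $w_j\le\frac32$ and $h^2\le h$, its variance is at most $9M_s/(4N)$. Altogether,
$$\mathrm E(M_{s+1}-M_s)^2\le11M_s/N .$$

Removing the conditioning, we get $\mathrm EM_s\le(1+1/N)^{2N}\Theta_t\le e^2\Theta_t$ throughout. Minkowski's inequality and (5) give
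$$\mathrm{MSE}_t\le(3m^3)^2\,\frac{11e^2\Theta_t}N\le\frac{198\,e^2m^6e^{-2\sqrt m}}N.\tag{7}$$
The numerators in (6) and (7) tend to zero with $m$. Choosing $m_0$ large proves (c). ∎

### B. Proof of Proposition 2

Extend $r$ by zero to $\mathcal A$. Choose $m$ such that $3\gamma_m<\varepsilon$ and every filter in $\mathcal A_0$ is $m$-isolated with $N\le m$. We repeat stage $m$, of length $\ell=m(m^2+2)$, forever.

The label now consists of a phase modulo $\ell$ and two registers of $m$ bits. The tosses overwrite the successive bits of the first register, which is copied into the second at the end of the stage. The test function is $\psi_m$ applied to the average of the second register. Finally, with probability $\eta$, the new label is instead drawn uniformly from the whole label set.

The cloud of labels is a finite homogeneous Markov chain whose matrix is continuous in $\eta$. For $\eta>0$ this matrix is positive, since each particle $i$ may select slot $i$ and find any label there. The laws of the cloud and of the signal thus converge to unique invariant laws, and $\lim_t\mathrm{MSE}_t$ exists. As $\eta\to0$, all limit points of these laws are invariant for $\eta=0$.

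Let $\eta=0$. At each step, with probability at least $(3N)^{-N}$, all particles select slot $1$. So from any initial cloud the phases eventually coincide, and they do so forever after. If they coincide at time $t-2\ell$, the last stage completed by time $t$ is run in common, and Step 3 above gives $\Pr(\widehat\Theta_t\ne r(A))\le\gamma_m$.

Every invariant law of the cloud therefore gives mass at most $\gamma_m$ to $\{\widehat\Theta\ne r(A)\}$. Likewise, every invariant law of the signal gives mass at most $\gamma_m$ to $\{\varphi\neq0\}$. It follows that
$$\limsup_{\eta\to0}\Big|\lim_t\mathrm{MSE}_t^A-r(A)^2\Big|\le3\gamma_m .$$
As $\mathcal A_0$ is finite, one small $\eta>0$ suits all its elements. ∎

### C. Proof of Proposition 3

We use the telescoping argument of [6]. All constants depend on $\kappa$ only.

**One step.** Condition on the cloud at time $s-1$. Let $\nu_s$ be the exact Bayes update of $\widehat P_{s-1}$, and let $Z$ be its normalizing constant. For $|h|\le1$, put $\xi=g_s\,(h-\nu_s(h))/Z$ and
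$$L^i=\frac1N\sum_j\xi(\tilde x^{i,j}),\qquad D^i=\frac1{NZ}\sum_jg_s(y_s|\tilde x^{i,j})-1 .$$
Both are centred averages of independent bounded variables, hence $O(N^{-1/2})$ in $L^4$. Also $1+D^i\ge\kappa^{-2}$. So $F^i-\nu_s(h)=L^i/(1+D^i)$ is $O(N^{-1/2})$ in $L^4$, and differs from $L^i$ by $O(1/N)$ in $L^2$.

By (1)–(3), $\Delta_s(h)=\widehat P_s(h)-\nu_s(h)$ satisfies
$$\mathrm E\Delta_s(h)=O(1/N),\qquad\|\Delta_s(h)\|_4=O(N^{-1/2}),\tag{8}$$
$$N\,\mathrm E\Delta_s(h)^2=\mathrm{var}_{\nu_s}(h)+\omega\int\mathrm{var}_{f_s(\cdot|x)}(\xi)\,\widehat P_{s-1}(dx)+O(N^{-1/2}).\tag{9}$$
For the first term of (9), we applied the bias bound in (8) to $(h-\nu_s(h))^2$.

**Propagation.** Fix $t$ and define
$$\beta_s(x)=\frac{p(y_{s+1:t}|x_s=x)}{p(y_{s+1:t}|y_{1:s})},\qquad h_s(x)=\beta_s(x)\big(\mathrm E[\varphi(x_t)|x_s=x,y_{1:t}]-\Theta_t\big).$$
Then $P_s(\beta_s)=1$, $P_s(h_s)=0$ and $\kappa^{-2}\le\beta_s\le\kappa^2$. Given $y_{1:t}$, each transition kernel of the signal dominates $\kappa^{-2}$ times a probability measure which does not depend on the starting point. Hence $|h_s|\le2\kappa^2\lambda^{t-s}$, with $\lambda=1-\kappa^{-2}$.

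The exact filter restarted at time $s$ from a law $\nu$ returns $\Theta_t+\nu(h_s)/\nu(\beta_s)$. Restarting from $\widehat P_{s-1}$ at time $s-1$ is the same as restarting from $\nu_s$ at time $s$, so
$$\widehat\Theta_t-\Theta_t=\sum_{s=1}^t\left(\frac{\widehat P_s(h_s)}{\widehat P_s(\beta_s)}-\frac{\nu_s(h_s)}{\nu_s(\beta_s)}\right).\tag{10}$$
By (8), term $s$ is $O(\lambda^{t-s}N^{-1/2})$ in $L^4$. Since $t$ and $\varphi$ are arbitrary, $(\widehat P_s-P_s)(h)$ is $O(\|h\|_\infty N^{-1/2})$ in $L^4$ for all $s$ and bounded $h$. Bayes' formula gives the same bound for $(\nu_s-P_s)(h)$.

Term $s$ of (10) equals
$$\Delta_s(h_s)+\Delta_s(h_s)\Big(\frac1{\widehat P_s(\beta_s)}-1\Big)-\frac{\nu_s(h_s)\,\Delta_s(\beta_s)}{\widehat P_s(\beta_s)\,\nu_s(\beta_s)} .$$
By the Cauchy–Schwarz inequality, the last two terms are $O(\lambda^{t-s}/N)$ in $L^2$. So is the conditional mean of $\Delta_s(h_s)$, by (8). Orthogonality of martingale differences now gives
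$$\mathrm{MSE}_t=\sum_{s=1}^t\mathrm E\Delta_s(h_s)^2+O(N^{-3/2}).$$

The main terms of (9) are Lipschitz functions of a fixed number of integrals of bounded functions against $\widehat P_{s-1}$. For $h=h_s$, replacing $\widehat P_{s-1}$ by $P_{s-1}$ thus changes their expectation by $O(\lambda^{2(t-s)}N^{-1/2})$. The result follows with
$$U_t=\sum_{s=1}^tP_s(h_s^2),\qquad V_t=\sum_{s=1}^t\frac{\int\mathrm{var}_{f_s(\cdot|x)}(g_sh_s)\,P_{s-1}(dx)}{p(y_s|y_{1:s-1})^2}.\qquad∎$$

### D. Proof of Proposition 4

In the estimates as $N\to\infty$, constants depend only on $\kappa$ and on the number of regimes.

**Step 1: two regimes without switching.** Let $\eta=0$, and suppose the cloud contains two regimes, called $0$ and $1$. Let $I_j$ indicate that parent $j$ is in regime $1$. Let $p\in(0,1)$ be the average of the $I_j$, and $p'$ its next value. Set
$$\sigma^2=\frac{p(1-p)}N\ge\frac1{2N^2},\qquad v(p)=pv_0+(1-p)v_1 .$$
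In a support with weights $w_j$, the weighted fraction satisfies $F-p=L/(1+D)$, where
$$L=\frac1N\sum_j(w_j-1)(I_j-p),\qquad D=\frac1N\sum_j(w_j-1).$$
Here $\mathrm{var}(L)=\sigma^2v(p)$, $\|L\|_4=O(\sigma)$ and $\|D\|_4=O(N^{-1/2})$. Thus $\|F-p-L\|_2=O(\sigma N^{-1/2})$.

Let $w'$ and $w''$ be the weights of one slot in regime $1$ and one in regime $0$, and let $R$ be the sum of the other weights. By symmetry within each regime,
$$\mathrm E(p'-p)=Np(1-p)\,\mathrm E\frac{w'-w''}{R+w'+w''}.$$
The fraction equals $(w'-w'')/R-(w'^2-w''^2)/R^2+O(N^{-3})$, and $R$ is independent of $(w',w'')$. Together with (2) and (3), this yields
$$\mathrm E(p'-p)=\sigma^2\big(v_0-v_1+O(N^{-1/2})\big),$$
$$\mathrm E(p'-p)^2=\sigma^2\big(1+\omega v(p)+O(N^{-1/2})\big).$$

Since $F(1-F)\le\kappa^4p(1-p)$, the first term of (1) has fourth moment $O(\sigma^4+\sigma^2/N^2)=O(\sigma^4)$. So $\|p'-p\|_4=O(\sigma)$. For $G\in C^3[0,1]$, Taylor's formula then gives
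$$\mathrm EG(p')-G(p)=\sigma^2\big(\mathcal LG(p)+O(\|G\|_{C^3}N^{-1/2})\big),\tag{11}$$
where
$$\mathcal LG=(v_0-v_1)G'+\tfrac12\big(1+\omega v(p)\big)G'' .$$
For $\omega=1$ this is a diffusion of the type studied in [8].

Let $\mathcal LH=0$ with $H(0)=0$ and $H(1)=1$. Let $\mathcal LK=-1$ with $K(0)=K(1)=0$. Uniformly in $\omega\in[0,1]$, both functions are bounded in $C^3$ and $H'$ is bounded away from zero. Integrating $H''/H'$ gives
$$H'(0)/H'(1)=\Gamma(v_1)/\Gamma(v_0).\tag{12}$$

By (11), for a suitable $C$ and large $N$, $H+CN^{-1/2}K$ is a supermartingale along the chain and $H-CN^{-1/2}K$ is a submartingale. The chain is absorbed almost surely, because all particles may select the same slot. By optional stopping, the probability $H_N(p)$ that regime $1$ takes over satisfies
$$|H_N(p)-H(p)|\le CN^{-1/2}K(p)=O(pN^{-1/2}).\tag{13}$$

**Step 2: rare switches.** We reduce to the clouds made of a single regime, as in [11]. Fix $N$ and let $\eta\to0$. The time needed to reach such a cloud has a geometric tail, uniformly in small $\eta$. So the invariant mass of the other clouds tends to zero.

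Observe the chain only at its visits to single-regime clouds. It moves from regime $0$ to regime $1$ with probability $\eta q_{01}+O(\eta^2)$, where
$$q_{01}=\pi(1)\sum_d\mathrm EH_N(n_d/N)>0 .$$
The sum runs over the $N+(N-1)k$ draws of one step, and $n_d$ is the number of times draw $d$ is selected when it alone has switched to regime $1$.

There are $N$ supports of $N$ draws each. A switched draw is selected from a support containing it with probability $N^{-1}(1+O(N^{-1/2}))$. Hence
$$\sum_d\mathrm En_d=N\big(1+O(N^{-1/2})\big).$$
Given the supports, $n_d$ is a sum of independent Bernoulli variables of total mean at most $\kappa^2$. So $\mathrm En_d^2\le(1+\kappa^2)\mathrm En_d$. Using (13) and $H(p)=H'(0)p+O(p^2)$, and then exchanging the two regimes, we obtain
$$q_{01}=\pi(1)H'(0)\big(1+O(N^{-1/2})\big),\qquad q_{10}=\pi(0)H'(1)\big(1+O(N^{-1/2})\big).$$
This holds for every pair of regimes. By (12), the leading terms satisfy detailed balance with respect to $\pi(z)\Gamma(v_z)$.

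Finally, the invariant probability of a state $z$ of a finite irreducible chain is proportional to the sum, over the spanning trees directed towards $z$, of the products of the transition probabilities along the edges [12, Ch. 6, Lemma 3.1]. This formula shows that the limit as $\eta\to0$ exists. It also shows that relative errors $O(N^{-1/2})$ in the rates produce relative errors $O(N^{-1/2})$ in $\mu$. ∎
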